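# A Constant-Factor Approximation for Misinformation Mitigation under Differential Propagation Rates in Subcritical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simpson, Hashemi and Lakshmanan study misinformation mitigation when truth travels more slowly than fake news and users take time to react. Their algorithm is $(1-1/e-\epsilon)$-approximate for two bounding functions, but its guarantee for the non-submodular objective itself contains a data-dependent factor. We obtain a worst-case guarantee. Suppose that the propagation probabilities into each user sum to at most $\lambda<1$ and that reaction times are less than $\kappa$. We give a reverse sampling algorithm whose ratio for the objective itself depends only on $\lambda$ and $\kappa$. With zero reaction times, the ratio tends to $1-1/e-\epsilon$ as $\lambda\to0$. In general it is $\exp(-\tilde O(\kappa/(1-\lambda)))$, and for $\lambda\ge1/2$ this exponent is optimal up to logarithmic factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If either assumption is dropped, the problem is hard to approximate within a polynomial factor.

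## 1. Introduction

A platform that detects a false story can ask $k$ users to spread a correction. Choosing them is the *misinformation mitigation* (MM) problem [2, 3]. Simpson, Hashemi and Lakshmanan [1] posed it in the *Temporal Competitive Independent Cascade* (TCIC) model. There, the correction suffers random delays on edges, and each user collects messages during an activation window before choosing a side.

The resulting objective $\mu$ is not submodular, because several seeds may protect a user whom none protects alone. The main theorem of [1] gives $(1-1/e-\epsilon)$-approximations for two submodular surrogates. Sandwich approximation [4] then gives a ratio $\beta(1-1/e-\epsilon)$ for $\mu$, where $\beta$ depends on the instance and has no proven lower bound. To our knowledge, no constant-factor guarantee for this objective has appeared since. Recent sandwich methods for related problems are also data-dependent [10–13].

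**Novelty.** We show that $\mu$ is within a constant factor of a single coverage function, simultaneously for all seed sets. Let the incoming probabilities at each node sum to at most $\lambda<1$, and let all windows be shorter than $\kappa$. We obtain the ratio $\beta(1-1/e-\epsilon)$ with

$$
\beta=\frac1{1+\lambda}\prod_{i\ge2}(1-\lambda^i)\quad\text{if }\kappa=1,
\qquad
\beta=\exp\Big(-O\Big(\frac{\kappa}{1-\lambda}\log^2\frac{2\kappa}{1-\lambda}\Big)\Big)\quad\text{in general.}\tag{1}
$$

The graph, the fake seeds, the budget and the delays of the correction are arbitrary. Without windows, $\beta>0.89$ at $\lambda=0.1$ and $\beta>0.38$ at $\lambda=0.5$. The weighted cascade probabilities used by default in the experiments of [1] have $\lambda=1$ and are not covered. We prove that no constant ratio is possible for them.

Our contributions are the following. (1) We show that $\mu$ need not be monotone, so the lower bounding function of [1] can exceed it (§2). (2) We define a coverage function and bound $\mu$ on both sides by constant multiples of it (§3, §4). (3) We maximize this function using samples of logarithmic expected cost, which gives our main result, Theorem 3 (§5). (4) We prove that the exponential dependence on $\kappa/(1-\lambda)$ is necessary (§6).

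## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. The fake campaign $F$ starts from $S_F$, and the mitigating campaign $M$ starts from $S\subseteq V\setminus S_F$. Edges into $S_F$ have no effect, and we delete them. Paths are simple.

**Possible Worlds.** We use the possible-world form of TCIC, with the standing convention of [1] that $F$ crosses an edge in one step. A world consists of the following independent choices.

- Each edge $(y,x)$ is *live* with probability $p(y,x)$, and is otherwise *dead*.
- Each edge has a meeting length $h_{yx}\ge1$, geometric with an edge-specific *meeting probability*.
- Each node $x$ has an integer window length $\tau_x\ge0$, drawn from its own distribution.
- Each node $x$ has a uniformly random order $\pi_x$ of its in-neighbours.

Seeds *close* at time 0 in their own campaign. A node $y$ that closes at time $s$ sends a message along each live edge $(y,x)$. The message arrives at time $s+1$ if $y$ adopted $F$, and at time $s+h_{yx}$ if $y$ adopted $M$.

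A non-seed $x$ closes $\tau_x$ steps after its first message arrives. It *hears* all senders whose messages have arrived by then, and adopts the campaign of the first of them in $\pi_x$. Following these winning senders back to a seed gives the *winning path* of $x$. All nodes on it adopt the same campaign.

**Parameters.** We assume $\sum_y p(y,x)\le\lambda$ and $\tau_x\le\kappa-1$ for all $x$. Thus $\kappa=1$ means that there are no windows. A union bound gives

$$\Pr[\text{a live path with } i \text{ edges ends at } x]\le\lambda^i.\tag{2}$$

**Correlation Inequalities.** We use two facts about finitely many independent edges. Harris's inequality [17] says that two decreasing events satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$. Reimer's inequality [18] says that any two events satisfy $\Pr[\mathcal A\,\square\,\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$. Here $\mathcal A\,\square\,\mathcal B$ is the event that there are two disjoint sets of edges whose states force $\mathcal A$ and $\mathcal B$ respectively.

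### 2.1 Mitigation Reward

Let $R_F$ be the set of nodes reachable from $S_F$ by live paths. A node of $R_F\setminus S_F$ earns reward 2 if it is in $S$ or hears only $M$. It earns 1 if it hears both campaigns. All other rewards are 0. The *expected mitigation* $\mu(S)$ is the expected total reward.

**Problem 1.** Given $S_F$ and $1\le k\le n-|S_F|$, find $S$ with $|S|\le k$ that maximizes $\mu(S)$.

**Problem Properties.** The function $\underline\mu(S)$ of [1] credits each node, in each world, with the best reward that a single member of $S$ achieves there alone. Its use as a lower bound relies on monotonicity, which windows can destroy.

**Proposition 1.** *The function $\mu$ need not be monotone, and $\underline\mu(S)>\mu(S)$ is possible.*

*Proof.* Let $S_F=\{f\}$ and set all probabilities to 1. Take a three-edge path from $f$ to $y$, a five-edge path from $u$ to $z$, and edges $(u',y)$, $(y,z)$, $(z,w)$. The only nonzero window is $\tau_y=2$.

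Under $\{u\}$, node $y$ closes at time 5, so $z$ and $w$ hear only $M$ and $\mu(\{u\})=4$. Under $\{u,u'\}$, node $y$ hears both campaigns and closes at time 3. Its choice decides $z$ and $w$. Hence $\mu(\{u,u'\})=1+4/2=3$, whereas $\underline\mu(\{u,u'\})\ge4$. ∎

Our arguments do not use monotonicity of $\mu$. They do use the fact that ties are roughly fair.

**Lemma 1.** *Given that $x$ hears both campaigns, it adopts each with probability at least $1/(2+\lambda)$.*

*Proof.* Fix the world except for $\pi_x$ and the states of the edges into $x$. Until $x$ closes, the other nodes behave as if $x$ were absent. In this run without $x$, order the in-neighbours of each campaign by the time at which their messages would arrive. Reveal their edges to $x$ up to the first live one for each campaign. This decides whether $x$ hears both.

The number $Y$ of further senders heard has conditional mean at most $\lambda$. By Jensen's inequality, each of the two revealed senders wins with probability $\mathbb E[1/(2+Y)]\ge1/(2+\lambda)$. ∎

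## 3. Sandwiching the Mitigation Objective

For a path $Q=(y_0,\dots,y_r)$, put

$$\ell_F(Q)=\sum_{i=1}^r(1+\tau_{y_i}),\qquad \ell_M(Q)=\sum_{i=1}^r(h_{y_{i-1}y_i}+\tau_{y_i}).$$

Let $c(x)$ be the least $\ell_F$ of a live path from $S_F$ to $x$, or $\infty$ if there is none. This is the closing time of $x$ when $F$ runs alone.

The *parent* of $x\in R_F\setminus S_F$ is the first live in-neighbour $y$ in $\pi_x$ with $c(y)+1+\tau_x=c(x)$. Following parents back from $v$ gives the *lead path* $P_v$ from $S_F$ to $v$.

**Definition 1 (Capture).** A live path $Q=(y_0,\dots,y_r)$ with $y_0\notin S_F$ is *ahead* at $y_i$ if $\ell_M(y_0,\dots,y_i)<c(y_i)-\tau_{y_i}$. It *captures* its endpoint $x\in R_F\setminus S_F$ if $r=0$, or if both of the following hold:

1. $Q$ is ahead at $y_1,\dots,y_{r-1}$;
2. either $Q$ is ahead at $x$, or $\ell_M(Q)\le c(x)+\tau_x$ and $y_{r-1}$ strictly precedes the parent of $x$ in $\pi_x$.

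**Definition 2 (Reverse Capture Set).** For $v\in R_F\setminus S_F$, the *reverse capture (RC) set* $Z_v$ consists of the starting nodes of all paths that capture a node of $P_v$. For other $v$, it is empty. Define

$$\sigma(S)=\sum_v\Pr[S\cap Z_v\ne\emptyset].$$

The sets $Z_v$ do not depend on $S$, so $\sigma$ is a coverage function. Using one shortest path as an upper bound is an idea of Wang et al. [11] for node blocking. Definition 1 adds the race between the two campaigns.

### 3.1 Without Activation Windows

**Theorem 1.** *If $\kappa=1$ and $\lambda<1$, then for every $S$,*

$$\frac{2+\lambda}{1+\lambda}\prod_{i\ge2}(1-\lambda^i)\cdot\sigma(S)\ \le\ \mu(S)\ \le\ (2+\lambda)\,\sigma(S).$$

*Proof.* Let $\alpha(S)$ be the expected number of nodes of $R_F$ that adopt $M$. A node with reward 2 adopts $M$, so Lemma 1 gives

$$\frac{\mu(S)}{2+\lambda}\le\alpha(S)\le\frac{1+\lambda}{2+\lambda}\,\mu(S).$$

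It remains to prove $\prod_{i\ge2}(1-\lambda^i)\,\sigma(S)\le\alpha(S)\le\sigma(S)$.

First, when $\kappa=1$, condition 2 of Definition 1 implies condition 1. Suppose $Q$ is not ahead at some interior node. Since $h\ge1$, it is then not ahead at $y_{r-1}$, so $c(x)\le c(y_{r-1})+1\le\ell_M(Q)$. Condition 2 forces equality throughout and says that $y_{r-1}$ precedes the parent of $x$. This contradicts the choice of the parent.

*Upper bound.* Suppose $v\in R_F$ adopts $M$. Write $P_v=(x_0,\dots,x_r)$, and let $x_j$ be its first node that adopts $M$. If $x_j\in S$, it is captured. Otherwise $x_{j-1}$ adopts $F$ at time $j-1$, so the winning path $Q$ of $x_j$ has $\ell_M(Q)\le j$. In case of equality, the winning sender precedes $x_{j-1}$. Thus $Q$ captures $x_j$.

*Lower bound.* Fix $v$, the meeting lengths, the orders $\pi$, and an ordering of all paths. When $S$ meets $Z_v$, define the *witness* $(P,Q)$ as follows: $P=P_v=(x_0,\dots,x_r)$, and $Q$ is the first path from $S$ that captures a node of $P$. Call that node $x_j$, so that $j\ge1$.

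Condition on the edges of $P\cup Q$ being live. The event that $(P,Q)$ is the witness is then decreasing in the other edges. Indeed, $P=P_v$ says that no shorter or preferred path to any $x_i$ is live. Given this, condition 2 specifies a fixed list of paths, and we require that none before $Q$ be live.

For $j<i\le r$, let $\mathcal H_i$ be the event that a live path with $i-j+1$ edges, none in $P\cup Q$, ends at $x_i$. By (2) and Harris's inequality, given the witness, no $\mathcal H_i$ occurs with probability at least $\prod_{i\ge2}(1-\lambda^i)$. We show that $v$ then adopts $M$.

Without windows, $F$ cannot reach a node $y$ before time $c(y)$. An $F$-sender arriving exactly then does not precede the parent of $y$. By induction along $Q$, every node of $Q$ therefore adopts $M$.

Suppose $v$ adopts $F$. Its winning path avoids $Q$. Cut that path at its first node $x_i$ with $i>j$. If it has visited $x_0,\dots,x_{j-1}$ by then, discard the part before the last such visit. What remains uses no edge of $P\cup Q$. Since $P$ is a shortest path, it has at least $i-j+1$ edges. So $\mathcal H_i$ occurs. ∎

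### 3.2 With Activation Windows

With windows, either campaign can speed up the other by opening a window early. We therefore follow the true process until the campaigns interact, and then spread an alarm at the greatest possible speed. Fix $S$, all windows and all meeting lengths.

**The Alarm Process.** Nodes *settle* with one of four colours. Let $d(x)$ be the settling time of $x$, and let $C_t=\{x:d(x)\le t\}$. At time 0, the nodes of $S_F$ settle *red* and those of $S$ settle *blue*.

A node is *exposed* at time $t$ if a live path inside $C_t$ leads to it from $S_F$. It is *hot* if it is exposed and not red. Red and blue nodes send messages as adopters of $F$ and $M$ do. At time $t+1$, an unsettled node $x$ behaves as follows.

- If $x$ has a live in-neighbour that is hot at time $t$, it settles *grey*.
- Otherwise, it settles if its first message arrived at time $t+1-\tau_x$. It becomes *red* if it heard only red senders, *blue* if it heard only blue senders, and *tied* if it heard both.

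Following earliest messages back from a red or blue node $x$ gives its *opening path*. This is a red path from $S_F$ with $\ell_F=d(x)$, or a blue path from $S$ with $\ell_M=d(x)$. Red nodes are thus exposed when they settle, and tied and grey nodes are hot when they settle. A blue node may become hot later. The process does not use the orders $\pi$.

**Lemma 2.**

(a) *A non-grey node $x$ closes in TCIC at time $d(x)$ and hears the same senders. Red nodes adopt $F$, and blue nodes adopt $M$.*

(b) *Let $(y,x)$ be live. If $y$ is exposed by time $s$, then $x$ is exposed by time $s+1+\tau_x$. If $y$ is settled by time $s$, then $x$ is settled by time $s+h_{yx}+\tau_x$.*

(c) *Each $x\in R_F$ is exposed by time $c(x)$. If $x$ is red, then $d(x)=c(x)$.*

*Proof.* We prove (a) by induction on time, together with the statement that every node closed in TCIC by time $t$ lies in $C_t$. Suppose $x\notin C_t$ does not turn grey at time $t+1$. Then all its live in-neighbours in $C_t$ are red or blue. So it has received the same messages in both processes by time $t+1$, and it closes at that time exactly when it settles.

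Part (b) follows from the two rules and $h_{yx}\ge1$. For (c), apply (b) along the lead path. For red $x$, the opening path also gives $c(x)\le d(x)$. ∎

**Lemma 3.** *The parent of a red node outside $S_F$ is red, and no red node is captured from $S$. Every blue node in $R_F$, and every tied node that adopts $M$, is captured from $S$.*

*Proof.* We first note:

$(*)$ If $x$ is neither a seed nor grey, and $c(x)-\tau_x\le d(x)<\infty$, then its parent is red and $x$ hears it.

Indeed, the parent $y$ is exposed by time $c(y)=c(x)-\tau_x-1<d(x)$. It is not hot then, since $x$ is not grey. So it is red, and its message arrives at time $c(y)+1\le d(x)$.

Applying $(*)$ to a red node proves the first assertion.

Let $(y_0,\dots,y_r)$ be a capturing path from $S$. Definition 1 and Lemma 2(b) give $d(y_{i-1})+h_{y_{i-1}y_i}\le c(y_i)$ for all $i\ge1$. Suppose $y_i$ is the first red node on it. It settles at time $c(y_i)$. If $y_{i-1}$ is blue, then $y_i$ hears it. If $y_{i-1}$ is tied or grey, it is hot before $y_i$ settles. Both cases contradict the redness of $y_i$.

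By $(*)$, every blue non-seed satisfies $d(x)<c(x)-\tau_x$. So blue opening paths are ahead at every node after the first, and blue nodes in $R_F$ are captured.

A tied node $x$ hears some red $y$, so $c(x)-\tau_x\le c(y)+1\le d(x)$. By $(*)$, it hears its parent, which is red. If $x$ adopts $M$, the winning sender is blue and precedes the parent. That sender's opening path, extended to $x$, has $\ell_M\le d(x)+\tau_x\le c(x)+\tau_x$. It captures $x$. ∎

**Upper Bound.** Let $\chi(S)$ be the expected number of nodes that ever become hot.

**Lemma 4.** $\mu(S)\le2\chi(S)$ *and* $\sigma(S)\le\chi(S)$.

*Proof.* A node $v\in R_F$ that never becomes hot is red, so it earns nothing. By Lemma 3, its whole lead path is red, and $S\cap Z_v=\emptyset$. ∎

**Lower Bound.** Fix a target $v$. Call $b$ a *source at time $t$* if it is blue or tied and first becomes hot at time $t$.

Relative to $(t,b)$, a *route* is a path with at least one edge that starts in $C_t\setminus\{b\}$ and then stays outside $C_t$. A route $R$ is *hostile* if its first node is exposed at time $t$. In that case put $\ell(R)=\kappa|R|$, where $|R|$ counts edges. Otherwise $R$ starts at a blue node $y$, and we put $\ell(R)=d(y)+\ell_M(R)-t$. By Lemma 2(b), the endpoint of a live route settles by time $t+\ell(R)$.

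**Definition 3 (Chain).** A *chain* is a live path $b=x_0,x_1,\dots,x_r=v$ with $x_1,\dots,x_r\notin C_t$, such that every live route ending at $x_i$ has $\ell(R)\ge i$. We allow $r=0$.

Let $\mathcal A_{t,b}$ be the event that $b$ is a source at time $t$ and a chain exists. Let $\mathcal L_{t,b}$ be the event that, in addition, no live hostile route ends at $v$.

**Lemma 5.** *If $v$ becomes hot, then some $\mathcal A_{t,b}$ occurs. The events $\mathcal L_{t,b}$ are pairwise disjoint.*

*Proof.* A node that turns grey at time $s$ has a live in-neighbour that first became hot at time $s-1$. Trace these in-neighbours back from $v$ until reaching a non-grey node $b$. This is a source at some time $t$, and the traced path has $d(x_i)=t+i$ for $i\ge1$. So the path is a chain.

Now assume $\mathcal L_{t,b}$ and take any chain. We claim that each $x_i$ with $i\ge1$ is grey and settles by time $t+i$. It cannot be red or tied: a red path leading to it would give a live hostile route to $x_i$, and hence to $v$.

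By induction, $x_{i-1}$ is hot by time $t+i-1$. So $x_i$ settles by time $t+i$, and it can be blue only if $d(x_i)<t+i$. In that case its opening path leaves $C_t$ from a blue node. That node is not hot at time $t$, since otherwise its successor would be grey. This gives a live route to $x_i$ with $\ell(R)=d(x_i)-t<i$, a contradiction. The claim follows.

Let $b'$ be a source at time $t'\ge t$, with $(t',b')\ne(t,b)$. The last node of our chain in $C_{t'}$ is hot at time $t'$. It is $b$ or a grey node, so it differs from $b'$. If it is $v$, there is no chain for $(t',b')$. Otherwise the rest of our chain is a live hostile route to $v$ for $(t',b')$. In both cases $\mathcal L_{t',b'}$ fails. ∎

**Lemma 6.** *Let $\lambda<1$. Given $\mathcal L_{t,b}$, with probability at least $1/3$ the node $v$ earns a positive reward and $S\cap Z_v\neq\emptyset$.*

*Proof.* On $\mathcal L_{t,b}$ we have $v\in R_F$. On every live path from $S_F$ to $v$, the last node in $C_t$ is $b$ or is blue. Suppose $b$ adopts $M$. By Lemmas 2 and 3, every such path then contains a node that adopts $M$ and is captured from $S$. Hence $v$ adopts $M$, and $S$ meets $Z_v$.

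A blue $b$ always adopts $M$. Suppose $b$ is tied. Order its red in-neighbours in $C_{t-1}$ by settling time, and consider the edges to $b$ that follow the first live one. Changing their states alters no colour, settling time or exposure, and it does not affect $\mathcal L_{t,b}$. Conditional on all other edge states, they keep their original distribution. So the number $Y$ of live ones has mean at most $\lambda$. Since $\pi_b$ is still uniform, $b$ adopts $M$ with probability at least $\mathbb E[1/(2+Y)]\ge1/3$. ∎

## 4. Isolating a Chain

It remains to compare $\mathcal L_{t,b}$ with $\mathcal A_{t,b}$. A live hostile route into $x_i$ has at least $i/\kappa$ edges, so it is unlikely when $i$ is large. To sum this estimate, we must control how many nodes can serve as $x_i$. The bound has to be relative to $\Pr[\mathcal A_{t,b}]$, which may be tiny.

**Lemma 7.** *Let $\Delta=1-\lambda>0$. There is a number*

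$$\psi=\exp\Big(-O\Big(\frac\kappa\Delta\log\frac{2\kappa}\Delta\log\frac2\Delta\Big)\Big),$$

*depending only on $\lambda$ and $\kappa$, such that $\Pr[\mathcal L_{t,b}]\ge\psi\Pr[\mathcal A_{t,b}]$.*

*Proof.* Condition on $C_t$, its colours and settling times, and the states of the edges inside it. Such a history occurs exactly when those edges have the recorded states and certain edges leaving $C_t$ are dead, namely those that would have settled their heads by time $t$. The edges into $V\setminus C_t$ therefore remain independent, with incoming sums at most $\lambda$.

We may assume that $b$ is a source at time $t$ and that $v\notin C_t$, since otherwise the two events coincide. Let $\mathcal A$ be the event that a chain exists. For $i\ge1$, let $\mathcal A(x,i)$ be the event that some chain has $x_i=x$.

Let $\mathcal D$ be any decreasing event. Killing edges off a chain leaves it a chain. So $\mathcal A(x,i)\cap\mathcal D$ is forced by the live edges of one chain together with all dead edges. We apply Reimer's inequality with this certificate.

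*Step 1: Counting chain nodes.* Put $\theta=e^{-\Delta^2/(4\kappa)}$. We show that for some $K=(2\kappa/\Delta)^{O(1)}$ and every decreasing $\mathcal D$,

$$\Sigma:=\sum_x\sum_{i\ge1}\theta^i\Pr[\mathcal A(x,i)\cap\mathcal D]\le K\Pr[\mathcal A\cap\mathcal D].\tag{3}$$

Let $T(x)$ count the nodes, including $x$, that reach $x$ by live paths outside $C_t$. Explore them backwards, one node per step. For $z\ge1$, the number of new nodes in a step has conditional generating function at most $e^{\lambda(z-1)}$. If $T(x)\ge j$, the first $j-1$ steps find at least $j-1$ new nodes. Markov's inequality with $z=1/\lambda$ gives

$$\Pr[T(x)\ge j]\le(\lambda e^{1-\lambda})^{j-1}\le2e^{-\Delta^2j/2}.\tag{4}$$

On $\mathcal A$, choose a shortest chain $\omega=(x_0,\dots,x_r)$. Define $T_a$ like $T(x_a)$, but without using edges of $\omega$.

Suppose some chain has $x$ at position $i\ge1$. Follow it from $x$ until it first meets $\omega$, say at $x_a$ after $l\ge0$ edges. Then $a\ge1$, the node $x$ is counted by $T_a$, and $l<T_a$.

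We also have $i+l\ge a$. Otherwise, switching to $\omega$ at $x_a$ and erasing cycles gives a live path shorter than $\omega$. Each of its nodes appears no later than it did on one of the two chains. So this path is a chain, contrary to the choice of $\omega$.

Hence $i>a-T_a$. Summing over $a$, $x$ and $i$ gives

$$\sum_{x,i}\theta^i\,\mathbf 1[\mathcal A(x,i)]\le\frac1{1-\theta}\sum_{a=1}^r\theta^a\,T_a\,\theta^{-T_a}.\tag{5}$$

By Reimer's inequality and (4),

$$\Pr[\mathcal A\cap\mathcal D,\ x_a=x,\ T_a=j]\le\Pr[\mathcal A(x,a)\cap\mathcal D]\cdot2e^{-\Delta^2j/2}.$$

Take expectations of (5) on $\mathcal A\cap\mathcal D$, separating the terms with $T_a\le s$ from the rest. Since $\theta^{-j}\le e^{\Delta^2j/4}$,

$$\Sigma\le\frac{s\theta^{-s}}{(1-\theta)^2}\Pr[\mathcal A\cap\mathcal D]+\Sigma\cdot\frac2{1-\theta}\sum_{j>s}je^{-\Delta^2j/4}.$$

The last sum is $O(\Delta^{-4}e^{-\Delta^2s/8})$, and $1-\theta=\Theta(\Delta^2/\kappa)$. So some integer $s=O(\Delta^{-2}\log(2\kappa/\Delta))$ makes the coefficient of $\Sigma$ at most $1/2$. As $\Sigma$ is finite, (3) follows with $K=2s\theta^{-s}/(1-\theta)^2$.

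*Step 2: Late entries are rare.* An *entry at position $i$* of a chain is a live hostile route that ends at $x_i$ and avoids the other nodes of the chain. It shares no edge with the chain and has at least $i/\kappa$ edges.

Let $J=\lceil(2\kappa/\Delta)\ln(2K)\rceil$. Apply Reimer's inequality, (2), and (3) with $\mathcal D$ the sure event. The probability that some chain has an entry beyond position $J$ is at most

$$\sum_x\sum_{i>J}\lambda^{i/\kappa}\Pr[\mathcal A(x,i)]\le e^{-\Delta J/(2\kappa)}K\Pr[\mathcal A]\le\tfrac12\Pr[\mathcal A].$$

Here we used $\lambda^{1/\kappa}/\theta\le e^{-\Delta/(2\kappa)}$. Let $\mathcal A'$ be the event that some chain has no entry beyond position $J$. Then $\Pr[\mathcal A']\ge\frac12\Pr[\mathcal A]$.

*Step 3: Removing early entries.* Now let $\mathcal D$ be the event that no live hostile route ends at $v$. For each configuration $X\in\mathcal A'$, choose a chain with no entry beyond position $J$, and put $j=\min(J,r)$. Obtain $X'$ by killing all edges into $x_1,\dots,x_j$ other than the chain's own.

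In $X'$ the chain has no entry at all. A live hostile route to $v$ would give an entry where it first meets the chain. Thus $X'\in\mathcal A(x_j,j)\cap\mathcal D$.

The triple $(X',x_j,j)$ determines $x_1,\dots,x_j$, because each of these nodes has exactly one live in-edge in $X'$. All configurations mapped to this triple agree with $X'$ outside the other in-edges of these nodes. At each node, those edges are all dead with probability at least $\Delta$. The preimages of the triple therefore have total probability at most $\Delta^{-j}\Pr[X']$. By (3),

$$\tfrac12\Pr[\mathcal A]\le\Delta^{-J}\sum_x\sum_{j\le J}\Pr[\mathcal A(x,j)\cap\mathcal D]\le(\Delta\theta)^{-J}K\Pr[\mathcal A\cap\mathcal D].$$

Take $\psi=(\Delta\theta)^J/(2K)$ and average over histories. ∎

**Theorem 2.** *If $\lambda<1$, then $\frac\psi3\,\sigma(S)\le\mu(S)\le\frac6\psi\,\sigma(S)$ for every $S$.*

*Proof.* For each target $v$, Lemmas 5 and 7 give $\sum_{t,b}\Pr[\mathcal L_{t,b}]\ge\psi\Pr[v\text{ becomes hot}]$, and the events on the left are disjoint. Apply Lemma 6, sum over $v$, and average over windows and meeting lengths. This shows that $\mu(S)$ and $\sigma(S)$ are both at least $\psi\chi(S)/3$. Now use Lemma 4. ∎

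## 5. Reverse Sampling Framework

We maximize $\sigma$ by the standard reverse sampling method [6, 7]. Let $q_x$ be the probability that $x$ has a live edge from $S_F$, and let $LB$ be the sum of the $k$ largest $q_x$. A similar bound is used in [1]. Since $x\in Z_x$ whenever $x\in R_F\setminus S_F$, we have $LB\le\sigma^*:=\max_{|S|\le k}\sigma(S)$. If $LB=0$, then $\mu$ is identically zero, so assume $LB>0$.

**Algorithm 1.**

1. Set $N=\lceil10n(k\ln n+\ln(2/\delta))/(\epsilon^2LB)\rceil$.
2. Generate $N$ RC sets, each with an independent world and a uniform root $v$.
3. Return the $k$ nodes $S^*\subseteq V\setminus S_F$ chosen by greedy maximum coverage.

**RC Set Generation.** We count arithmetic operations and single random draws at unit cost.

**Lemma 8.** *If $\lambda<1$, then after $O(n+m)$ preprocessing an RC set can be generated in expected time $O(\log n/(1-\lambda))$.*

*Proof.* There are three phases.

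*Phase I.* Explore live edges backwards from $v$. Binary search in precomputed prefix products of $1-p(y,x)$ finds the next live edge into $x$, or shows that there is none, in time $O(\log n)$. Sample windows, meeting lengths and relative orders only on the subgraph found. By (2), its expected size is $O(1/(1-\lambda))$. It contains every live path that ends at one of its nodes.

*Phase II.* Run Dijkstra's algorithm from $S_F$ in this subgraph to find $c$, the parents and $P_v$. Return the empty set if $v\notin R_F\setminus S_F$.

*Phase III.* Let $B(y)$ be the latest time at which $M$ may leave $y$ and still meet the deadlines of Definition 1 for some node of $P_v$, using at least one edge. It is the maximum of $A-h_{yx}-\tau_x$ over live edges $(y,x)$ and the following choices of $A$:

- $\min\{B(x),\,c(x)-\tau_x-1\}$;
- $c(x)-\tau_x-1$, if $x\in P_v$;
- $c(x)+\tau_x$, if $x\in P_v$ and $y$ precedes the parent of $x$.

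Values strictly decrease as they are passed backwards, so Dijkstra's algorithm computes them in decreasing order. A walk that meets these deadlines shortens to a capturing path. Hence $Z_v=(P_v\cup\{y:B(y)\ge0\})\setminus S_F$. ∎

**Putting It Together.**

**Theorem 3.** *Let $\lambda<1$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $S^*$ with*

$$\mu(S^*)\ge\beta\,(1-1/e-\epsilon)\max_{|S|\le k}\mu(S),$$

*where $\beta$ is given by (1). Its expected running time is*

$$O\Big(m+\frac{n\log n\,(k\log n+\log(1/\delta))}{(1-\lambda)\,\epsilon^2\,LB}\Big).$$

*Proof.* A set $S$ meets each sample with probability $\sigma(S)/n$. Estimate $\sigma(S)$ by $n$ times the fraction of samples it meets. For $|S|=k$, Bernstein's inequality bounds the probability of an error above $\epsilon\sigma^*/2$ by

$$2\exp\big(-N\epsilon^2\sigma^*/(10n)\big)\le\delta n^{-k}.$$

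So with probability at least $1-\delta$, all these estimates are accurate. The greedy guarantee [19] then gives $\sigma(S^*)\ge(1-1/e-\epsilon)\sigma^*$.

Theorem 1 yields the first value of $\beta$ in (1). Theorem 2 yields $\beta=\psi^2/18$ in general. The running time follows from Lemma 8, since greedy coverage takes time linear in $n$ and the total size of the samples. ∎

If $LB$ is very small, we can instead sample whole worlds conditioned on some edge out of $S_F$ being live, by first drawing the earliest such edge in a fixed order. All RC sets are empty outside this event, whose probability $q$ is at most $nLB/k$. Conditioning divides $\sigma$ by $q$ and replaces $LB$ by $LB/q\ge k/n$. The same ratio is therefore always attainable in polynomial time.

## 6. Hardness of Approximation

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for Problem 1 attains any of the following ratios:*

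(a) $C_0\exp(-c_0\kappa/(1-\lambda))$, *for any fixed $\lambda\in[1/2,1)$ and $\kappa\ge1$;*

(b) $n^{-c_0}$, *with no windows and weighted cascade probabilities $p(y,x)=1/\mathrm{indeg}(x)$;*

(c) $n^{-c_0}$, *with $\lambda=1/2$ and windows of length $O(\log n)$.*

*Proof.* For some degree bound and some $\nu'>0$, it is NP-hard to distinguish graphs with a vertex cover of size $k'$ from graphs whose covers all have size at least $(1+\nu')k'$ [20, 21]. We may assume that the graph $H$ has no isolated vertices, that it has $q=O(k')$ edges, and that $k'$ is large. Put $k=k'+1$. For an absolute $\nu\in(0,1)$, it is then NP-hard to distinguish the following cases.

- YES: some $k-1$ vertices cover all edges.
- NO: every set of at most $k$ vertices misses at least $\nu q$ edges.

*Construction.* Fix an integer $a$ with $(3/4)^a\le\nu/4$. Let $\lambda\in[1/2,1]$, $t\ge2a+3$ and $J=140t$, and assume $J(1-\lambda)\le\kappa$. Every edge will have $p(y,x)=\lambda/\mathrm{indeg}(x)$.

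The shared nodes are the fake seed $f$, a node $z_0$, and the vertices of $H$. They have no in-edges. We attach $W$ otherwise disjoint *units*, each with the following parts.

- A *spine* $z_0\to z_1\to\dots\to z_J$, with edges from $z_J$ to $L$ sinks.
- For each $t<i\le2t$, a *collector* $w_i$ with an edge to $z_i$.
- For each collector $w_i$ and each edge of $H$, a private *test path* $f\to y_0\to\dots\to y_{2a}\to w_i$. One endpoint of the edge points to $y_1,\dots,y_a$, and the other points to $y_{a+1},\dots,y_{2a}$.
- For each $2t<i\le J$, a private *detour* from $f$ to $z_i$ with $\lceil i/\kappa\rceil$ interior nodes. Their windows are fixed in $\{0,\dots,\kappa-1\}$ so that $F$ arrives along it at time $i+1$.

All other windows are zero. Edges into collectors have meeting probability $64^{-t}/(tq(J+1))$, and all other edges have meeting probability 1. If a unit has $s$ private nodes besides its sinks, set $W=k4^{J+t}$ and $L=s4^{J+t}$. The instance has size $2^{O(t)}\mathrm{poly}(q)$.

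*Estimates for one unit.* The spine is live with probability $\xi\ge4^{-J}$. Its part from $z_{2t}$ to $z_J$ is live with probability at most $16^t\xi$.

Since $\lambda\ge4^{\lambda-1}$ on $[1/2,1]$, a detour is live with probability at least $\lambda^{J/\kappa+2}/2\ge1/32$. So no detour is live with probability at most $(31/32)^{138t}\le64^{-t}$.

Call the unit *bad* if some edge into a collector has meeting length at most $J+1$. This has probability at most $64^{-t}$.

A test path is live with probability $\varphi/q$, where $\varphi=\lambda^2(\lambda/2)^{2a}$. Put $\gamma=\lambda\varphi\nu/8$, which is bounded below by a positive absolute constant. Put $\Lambda=\xi(1-2\gamma)^t\ge4^{-J-t}$.

*YES case.* Seed a cover and $z_0$. A live edge from a seed into a test path delivers $M$ at time 1, before $F$ can arrive, and so blocks that path. The probability that $(w_i,z_i)$ is live and $w_i$ has a live unblocked test path is at most $(\lambda/2)\varphi(3/4)^a\le\gamma$.

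Suppose this happens for no $i$, the spine is live, and some detour is live. These conditions are independent. Under them, $z_J\in R_F$ and each $z_i$ adopts $M$ by time $i$. Each sink then earns 2 with probability $\lambda\ge1/2$. Hence

$$\mu\ge\tfrac12WL\xi(1-\gamma)^t\ge\tfrac12WL\Lambda(1+\gamma)^t.$$

*NO case.* Take any $S$ with $|S|\le k$, and a unit with no private node in $S$. Say that $w_i$ *fires* if $(w_i,z_i)$ is live and so is the test path to $w_i$ of some edge missed by $S$. Collectors fire independently, each with probability at least $(\lambda/2)(1-e^{-\varphi\nu})\ge2\gamma$. If $w_i$ fires, then $z_i$ closes by time $2a+3<i$.

Suppose $z_J$ adopts $M$. Its winning path contains the spine from $z_{2t}$ onwards. If the path starts at $z_0$, then the whole spine is live and each $z_i$ closes at time $i$, so no collector fires. Otherwise the path passes through a collector. Then either the unit is bad, or $z_{2t},\dots,z_J$ all close after time $J+1$, in which case no detour is live. Therefore

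$$\Pr[z_J\text{ adopts }M]\le\xi(1-2\gamma)^t+16^t\xi\cdot2\cdot64^{-t}\le3\Lambda.$$

At most $k$ units contain a private seed, and shared nodes earn nothing. Thus

$$\mu(S)\le2(3WL\Lambda+kL+Ws)\le10WL\Lambda.$$

*Choice of parameters.* The two cases differ by a factor of at least $(1+\gamma)^t/20$. Since $WL\Lambda\ge1$, simulation estimates the value of a returned set accurately enough in polynomial time.

For (a), take $t=\lfloor\kappa/(140(1-\lambda))\rfloor$. When this is below $2a+3$, a large $C_0$ makes the claim vacuous. For (b) and (c), take $t=\lceil\log_2q\rceil+2a+3$, with $(\lambda,\kappa)=(1,1)$ and $(1/2,J)$ respectively. The size is then polynomial in $q$, and the gap is $q^{\Omega(1)}$. ∎

By Theorems 3 and 4, for $\lambda\in[1/2,1)$ the best polynomial-time ratio is $\exp(-\tilde\Theta(\kappa/(1-\lambda)))$ as $\kappa/(1-\lambda)$ grows. Without windows the logarithmic factors disappear, because

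$$-\ln\prod_{i\ge1}(1-\lambda^i)=\sum_{j\ge1}\frac{\lambda^j}{j(1-\lambda^j)}\le\frac{\pi^2}{6(1-\lambda)}.$$

## 7. Related Work

**Influence Maximization.** Kempe et al. [5] established the live-edge view and the greedy guarantee. Reverse sampling is due to Borgs et al. [6], and our sample-size argument is that of Tang et al. [7]. Skipping dead edges during sampling follows Guo et al. [22].

**Misinformation Mitigation.** Budak et al. [2] and He et al. [3] identified submodular cases. The TCIC model, the reward and the first algorithm for Problem 1 are due to Simpson et al. [1]. Tong et al. [8, 9] proved data-dependent guarantees and hardness for models with many cascades and general tie-breaking rules. Theorem 4 needs only two campaigns and proportional tie-breaking, and it holds in subcritical networks.

**Node Blocking.** Here selected nodes are deleted and no second campaign spreads. The sandwich algorithms of [10–12] and the certificates of [13] are data-dependent. We borrow the shortest-path bound from [11]. Extracting such a bound from a single backward exploration appears in [12]. Other approximation results for deleting nodes or edges include [14–16]. They do not involve a race between campaigns. Our use of disjoint occurrence and local modification in §4 follows standard practice in percolation theory.

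## 8. Conclusion and Future Work

In subcritical networks with bounded windows, the TCIC mitigation objective is within a constant factor of a coverage function. This gives a worst-case approximation for the objective itself. For $\lambda\ge1/2$, the exponent in the ratio is optimal up to logarithmic factors.

Three questions remain. The first is whether those factors can be removed. The second is whether a constant ratio survives for unbounded windows with uniformly geometric tails. The third is whether our hardness results, which use two different meeting probabilities, hold when all edges share one.
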